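# On Convergence of Stale Synchronous Proximal Gradient to Second-Order Optimal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model parallel, stale synchronous proximal gradient algorithm msPG is known to converge with finite length to a critical point of a Kurdyka–Łojasiewicz objective. That point can be a saddle. We prove that a random perturbation of arbitrarily small total size preserves finite length and almost surely excludes every limit from which the objective decreases quadratically. The regularizer may be nonconvex and discontinuous, the loss needs no second derivative, and the delays may be chosen by an adversary who watches the iterates. For semialgebraic problems the limit satisfies $F(y)\ge F(x^*)-o(\|y-x^*\|^2)$. For piecewise quadratic problems it is a local minimizer, with no genericity assumption. We also prove that no first-order method of finite length can improve the exponent 2 in all dimensions.

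## 1 Introduction

Fitting a large structured model on $p$ machines leads to the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=f(x)+\sum_{i=1}^p g_i(x_i).\tag{P}$$

Here $f$ is a smooth loss, machine $i$ owns the block $x_i\in\mathbb R^{d_i}$, and $g_i$ is a penalty or a constraint. Common choices are the $\ell_1$, $\ell_0$, group $\ell_0$, SCAD and MCP penalties.

A stale synchronous system lets machines skip updates and read outdated blocks, both within a bound $s$. Zhou, Yu, Dai, Liang and Xing [20] introduced msPG for such systems. Their main theorem says that bounded runs have finite length and converge to a critical point, given the Kurdyka–Łojasiewicz (KŁ) inequality and a sufficient decrease assumption.

For nonconvex $F$, a critical point need not be a useful answer. The usual arguments for excluding saddles meet two obstacles here. First, they need smooth structure near the saddle, such as a Hessian or an active manifold. Second, they compare nearby runs driven by the same maps, whereas computing and communication times can depend on the iterates. We overcome both obstacles by adding a small random error to the proximal step at prescribed clocks. Our contributions are:

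1. Under the hypotheses of [20], without sufficient decrease, bounded runs almost surely have finite length and a limit with no quadratic descent (Theorem 1). This holds against every scheduler that cannot foresee the errors.
2. The limit is second-order optimal for semialgebraic problems. It is a local minimizer for all piecewise quadratic problems and for generic semialgebraic ones (Corollary 1).
3. The perturbation cannot be omitted (Example 1, Proposition 1), and order two is the best dimension-free guarantee compatible with finite length (Theorem 2).

Definitions are in §2 and the algorithm is in §3. We state the guarantees in §4 and their limits in §5, review earlier work in §6, and conclude in §7. Proofs are in the supplement.

## 2 Preliminaries

We write $\partial F$ for the limiting subdifferential [18] and call $x$ *critical* if $0\in\partial F(x)$. The possibly set-valued proximal map is
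$$\operatorname{prox}^\eta_h(z)=\operatorname*{argmin}_y\ h(y)+\tfrac1{2\eta}\|y-z\|^2 .$$

**Definition 1 (KŁ function).** $F$ is KŁ if each $\bar x\in\operatorname{dom}\partial F$ has a neighborhood $X$, a number $\lambda>0$ and a function $\varphi$ such that
$$\varphi'\big(F(x)-F(\bar x)\big)\operatorname{dist}(0,\partial F(x))\ge1\tag{1}$$
whenever $x\in X$ and $F(\bar x)<F(x)<F(\bar x)+\lambda$. Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi'$ is positive and continuous away from $0$.

By shrinking $\lambda$ and extending linearly, we take $\varphi$ to be defined on $[0,\infty)$. Proper closed semialgebraic functions are KŁ with $\varphi(u)=Cu^\gamma$ for some $\gamma\in(0,\frac12]$ [2, §4].

**Definition 2 (Quadratic descent).** For $x\in\operatorname{dom}F$ let
$$m_x(r)=F(x)-\min_{\|y-x\|\le r}F(y).$$
The point $x$ has *quadratic descent* if $\liminf_{r\downarrow0}m_x(r)/r^2>0$. It is *second-order optimal* if $m_x(r)=o(r^2)$.

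Strict saddles of $C^2$ functions have quadratic descent, and so do the active strict saddles of [8]. The notion is wider than both. It includes the origin for $x|x|$, where there is no Hessian. It also includes the origin for $-x_1x_2$ on the nonnegative quadrant, where strict complementarity fails.

**Definition 3 (Piecewise quadratic function).** $F$ is piecewise quadratic if it is the minimum of finitely many functions, each a polynomial of degree at most two plus the indicator of a closed convex polyhedron.

A quadratic loss combined with polyhedral constraints or with any penalty named in §1 is piecewise quadratic.

## 3 Problem Formulation

**Assumption 1.** The gradient $\nabla f$ is $L_f$-Lipschitz and its block $\nabla_if$ is $L_i$-Lipschitz. Each $g_i$ is proper, closed and bounded below. Put $\Lambda=(\sum_iL_i^2)^{1/2}$.

Machine $i$ is active at the clocks in a set $T_i$. At clock $t$ it holds the local model $x^i(t)=(x_j(\tau^i_j(t)))_{j\le p}$. We set $x(t)=x(0)$ for $t<0$ and study

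$$\begin{aligned}x_i(t+1)&\in\operatorname{prox}^\eta_{g_i}\big(x_i(t)-\eta\nabla_if(x^i(t))+\xi_i(t)\big),&&t\in T_i,\\ x_i(t+1)&=x_i(t),&&t\notin T_i.\end{aligned}\tag{2}$$

With $\xi\equiv0$ this is msPG.

**Assumption 2.** For all $i,j,t$ we have $0\le t-\tau^i_j(t)\le s$, $\tau^i_i(t)=t$ and $T_i\cap\{t,\dots,t+s\}\ne\emptyset$. There is a filtration $(\mathcal F_t)$ such that:

- $x(t)$, the delays at clock $t$ and the active machines at clock $t$ are $\mathcal F_t$-measurable;
- $\xi(t)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

The bounds are those of [20]. The scheduler may know $F$, inspect the entire past, and break ties in the proximal map.

Group the clocks into *rounds* of length $w=2s+1$. A *plan* consists of radii $\sigma_n>0$ with $\sigma_{n+1}\le\sigma_n/2$ and of positive integers $\ell_n$. For $n=1,2,\dots$ the system runs:

- **Pause $n$:** $\ell_n$ rounds with $\xi(t)=0$.
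- **Burst $n$:** one round, whose first clock we call $t_n$. Each $\xi_i(t)$ is drawn independently. It is zero with probability $\frac12$, and otherwise uniform in the ball of radius $\sigma_n$ in $\mathbb R^{d_i}$.

The total perturbation $\sum_t\|\xi(t)\|$ is at most $2w\sqrt p\,\sigma_1$. Machines must know the plan and be able to read the global clock. They need no function values, barriers, shared randomness or additional messages.

## 4 Convergence Analysis

Throughout, the step size satisfies
$$0<\eta<(L_f+2\Lambda s)^{-1}.\tag{3}$$
This range appears in [21, Remark 1] and contains that of [20], since $\Lambda\le\sum_iL_i$. Set $\alpha=\frac14(1/\eta-L_f-2\Lambda s)$, $\beta=1/(4\alpha\eta^2)$, $\Delta(t)=\|x(t+1)-x(t)\|$, and
$$E(t)=F(x(t))+\frac\Lambda2\sum_{k=t-s}^{t-1}(k-t+s+1)\Delta(k)^2,\qquad D(t)=\sum_{k=t-w}^{t-1}\Delta(k).$$
Energies of this form are used in [7, 19]. Our first lemma adds errors to the estimates of [20, 21].

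**Lemma 1 (Energy and limit points).** *Under Assumptions 1 and 2, the following hold along each run, for arbitrary values of $\xi$.*

1. *If $F(x(t))<\infty$, as is the case for $t>s$, then*
$$E(t+1)\le E(t)-\alpha\Delta(t)^2+\beta\|\xi(t)\|^2.\tag{4}$$
2. *For $t>s$, $\operatorname{dist}(0,\partial F(x(t)))\le C\big(D(t)+\sum_{k=t-s-1}^{t-1}\|\xi(k)\|\big)$.*
3. *If the run is bounded and $\sum_t\|\xi(t)\|^2<\infty$, then $E(t)$ and $F(x(t))$ have a common finite limit $F^*$. Every limit point is critical and has value $F^*$.*

To say more, the plan must suit the flatness of $F$. With $\psi(u)=\varphi(u)+\sqrt u$, we say that the plan *matches* $\varphi$ if
$$\psi(\sigma_{n+1}^2)=o(\sigma_n),\qquad\int_{\sigma_{n+1}^2}^1\psi'(u)^2\,du=o(\ell_n),\qquad\ell_n\sigma_{n+2}^2=O(\sigma_n^2).\tag{5}$$

**Assumption 3.** $F$ is KŁ, and at each critical point (1) holds with some $\varphi$ that the plan matches.

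**Theorem 1 (Finite length and no quadratic descent).** *Let Assumptions 1–3 and (3) hold. Almost surely, if $\{x(t)\}$ is bounded, then:*

1. *$\sum_t\|x(t+1)-x(t)\|<\infty$, and $\sum_t\|x^i(t+1)-x^i(t)\|<\infty$ for every $i$;*
2. *the global and local models converge to the same critical point $x^*$;*
3. *$x^*$ does not have quadratic descent.*

Items 1 and 2 are the conclusions of [20, Theorem 2]. Davis [7] had already dispensed with sufficient decrease in a related asynchronous model. The advance is item 3, obtained together with finite length.

The closest asynchronous result is that of Bornstein et al. [4]. They reach approximate second-order stationary points when $g=0$ and the Hessian is Lipschitz, using perturbations triggered by energy tests. Theorem 1 concerns the exact limit, permits nonsmooth $g$, and uses no Hessian. To our knowledge it is new even for $p=1$ and $s=0$.

Assumption 3 asks nothing of $F$ beyond the KŁ property.

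**Lemma 2 (Plans).**

1. *A KŁ function has countably many critical values, and it satisfies Assumption 3 for some plan with any prescribed $\sigma_1$.*
2. *For any $\sigma>0$, the plan $\sigma_n=\sigma2^{-n!}$, $\ell_n=4^{(n+1)!}$ works for all semialgebraic $F$.*
3. *For any $\sigma>0$, the plan $\sigma_n=\sigma/n!$, $\ell_n=n^2$ works for all piecewise quadratic $F$.*

**Corollary 1 (Optimality of the limit).** *In Theorem 1, almost surely on bounded runs:*

1. *If $F$ is semialgebraic, then $F(y)\ge F(x^*)-o(\|y-x^*\|^2)$ as $y\to x^*$.*
2. *If $F$ is piecewise quadratic, then $x^*$ is a local minimizer.*
3. *If $F=F_0-\langle v,\cdot\rangle$, where $F_0$ is semialgebraic and $v$ lies outside a null set depending only on $F_0$, then $x^*$ is a strict local minimizer.*

Item 2 covers SCAD and MCP least squares for every design matrix, response and initial point.

The main tool is that a burst can imitate a restart of the whole system, including its stale information.

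**Lemma 3 (Restart).** *Put $\delta=1/(4\sqrt{s+1})$ and let $0<\varepsilon\le\frac12$. Let $y\in\operatorname{dom}F$ be $\mathcal F_{t_n}$-measurable. On the event that $\|y-x(k)\|\le\delta\sigma_n$ for $t_n-s\le k\le t_n$,*
$$\mathbb P\big(E(t_n+w)\le F(y)+\beta pw\varepsilon^2\sigma_n^2\ \big|\ \mathcal F_{t_n}\big)\ge(2^{-p}\varepsilon^d)^w .$$

This probability depends on neither $n$ nor the scheduler. We cannot simply take $y$ to be a descent point near $x^*$, because $x^*$ depends on future bursts. This is why the perturbations have an atom at zero. If burst $n$ vanishes, the remaining path has length $o(\sigma_n)$, so a suitable $y$ can be recognized from the past alone.

## 5 Limits of the Guarantee

Random initialization cannot replace the perturbation, even at a smooth nondegenerate saddle.

**Example 1.** Let $f=x_1x_2$, $g=0$, $p=2$, $s=1$, $\xi=0$ and $\eta\le0.1$, with no delays. Both machines update at even clocks. At odd clocks only a machine with the larger coordinate updates.

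Suppose that $x_1+x_2>0$ and $r=|x_1-x_2|/(x_1+x_2)\le\eta$ at an even clock. The next ratio is $r'=r(1+\eta)/(1-\eta)\le\frac{11}9\eta$. With $b=\eta(1-r')/2\in[0.43\eta,0.5\eta]$, the ratio after that is $|r'-b|/(1-b)\le\eta$. Meanwhile $x_1+x_2$ is multiplied by $(1-\eta)(1-b)$. So an open cone of initial points converges to the saddle $0$.

The dependence of the plan on $\varphi$ is also necessary.

**Proposition 1.** *Let $\epsilon_t\ge0$ be summable, $p=d=1$, $s=0$, $g=0$ and $0<\eta<1$. There is a KŁ function $f$, bounded below and with 1-Lipschitz derivative, such that every run with $|\xi(t)|\le\epsilon_t$ and sufficiently large $x(0)$ converges to a point with quadratic descent.*

Finally, a *first-order method* is any rule that chooses queries $z_t$ measurably from a random seed and from the values and gradients of $f$ at earlier queries. With a fixed schedule and $g=0$, iteration (2) is such a method. Its queries are the local models.

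**Theorem 2 (Order two is optimal).** *Let $d\ge3$ and $q>2+\frac2{d-2}$. For every first-order method there is a coercive semialgebraic $f:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient on which, with positive probability, one of the following occurs:*

- *$\sum_t\|z_{t+1}-z_t\|=\infty$;*
- *$z_t\to z^*$ and $\liminf_{r\downarrow0}m_{z^*}(r)/r^q>0$.*

Thus no fixed $q>2$ can replace the exponent in Corollary 1.1. In particular, finite length and local minimality cannot both be guaranteed for all semialgebraic problems.

## 6 Related Work

Convergence of asynchronous block methods to critical points is studied in [7, 19, 20, 21]. Our length estimate within a pause follows the KŁ argument of [3]. Adding $\sqrt u$ to $\varphi$ to absorb the memory terms parallels the treatment of potential functions in [13].

For smooth problems without delays, saddle avoidance from a random start is proved in [12], with extensions to random coordinates [5] and to predetermined time-varying maps [14]. Davis and Drusvyatskiy [8] exclude active strict saddles of weakly convex functions for damped proximal methods. Qiu et al. [17] exclude active strict saddles for stochastic methods. The preprint [22] removes strict complementarity in sparse optimization through event-triggered randomization. Theorem 1 needs no active manifold, weak convexity or particular penalty, and it allows adaptive delays.

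Occasional perturbations drawn from a ball come from Jin et al. [11]. Proving nonconvergence from a uniform conditional escape probability goes back at least to Pemantle [16]. Corollary 1.2 uses the classical optimality criterion for quadratic programs [6]. The geometric fact behind Corollary 1.3 is known for semialgebraic functions [9], and our proof adapts an idea of [10]. Theorem 2 hides a random direction, in the tradition of [15].

## 7 Conclusion

An arbitrarily small perturbation makes msPG avoid every point of quadratic descent, against adaptive scheduling and without losing finite length. The guarantee is asymptotic. The probability in Lemma 3 is exponentially small in $d$, and the universal semialgebraic plan has very long pauses. A polynomial bound in this generality is not expected, since finding a local minimizer of a quadratic over a polytope is NP-hard [1].

# Supplementary Materials

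Positive constants $c,C$ may change from line to line. In pathwise arguments they may depend on the run, but never on a clock, round or burst index.

## A Proof of Lemma 1

Minkowski's inequality gives
$$\|x^i(t)-x(t)\|\le\sum_{k=t-s}^{t-1}\Delta(k).\tag{6}$$
Put $h_i=x_i(t+1)-x_i(t)$. Comparing $x_i(t+1)$ with $x_i(t)$ in the proximal problem yields
$$g_i(x_i(t+1))-g_i(x_i(t))\le-\tfrac1{2\eta}\|h_i\|^2-\langle\nabla_if(x^i(t))-\xi_i(t)/\eta,\,h_i\rangle.$$
This also holds for inactive machines. Sum over $i$, add the descent lemma for $f$, and use (6) with $\sum_iL_i\|h_i\|\le\Lambda\Delta(t)$:
$$F(x(t+1))-F(x(t))\le\tfrac12\big(L_f-\tfrac1\eta\big)\Delta(t)^2+\tfrac\Lambda2\Big(s\Delta(t)^2+\sum_{k=t-s}^{t-1}\Delta(k)^2\Big)+\tfrac1\eta\|\xi(t)\|\Delta(t).$$
The memory term of $E$ changes by $\frac\Lambda2\big(s\Delta(t)^2-\sum_{k=t-s}^{t-1}\Delta(k)^2\big)$. Hence
$$E(t+1)-E(t)\le-2\alpha\Delta(t)^2+\|\xi(t)\|\Delta(t)/\eta,$$
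and Young's inequality gives (4).

For item 2, let $k\in[t-s-1,t-1]$ be the last active clock of machine $i$ before $t$, and let $z_i$ be the proximal argument at that clock. Then $u_i=(z_i-x_i(t))/\eta$ is a Fréchet subgradient of $g_i$ at $x_i(t)$, so $\nabla f(x(t))+u\in\partial F(x(t))$. By (6), $\|x(t)-x^i(k)\|\le D(t)$. Therefore
$$\|\nabla_if(x(t))+u_i\|\le L_fD(t)+(\Delta(k)+\|\xi(k)\|)/\eta .$$

For item 3, the quantity $E(t)+\beta\sum_{k\ge t}\|\xi(k)\|^2$ is nonincreasing for $t>s$, and it is bounded below on a bounded run. So $E(t)\to F^*$, $\sum_t\Delta(t)^2<\infty$, and $F(x(t))\to F^*$.

Suppose $x(t)\to\bar x$ along a subsequence. The vectors $z_i$ are bounded, so comparing $x_i(t)$ with $\bar x_i$ in the proximal problem gives $\limsup g_i(x_i(t))\le g_i(\bar x_i)$ along that subsequence. Closedness then gives $F(\bar x)=F^*$. Item 2 and the closure property of $\partial F$ show that $\bar x$ is critical. ∎

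## B Proof of Lemma 2

**Item 1.** To each critical point $\bar x$ assign a rational open ball $X\ni\bar x$ and a rational $b>F(\bar x)$ such that (1) holds on $X\cap\{F(\bar x)<F<b\}$. This set contains no critical point. Hence $F(\bar x)$ is the largest value below $b$ taken at a critical point in $X$, and it is determined by $(X,b)$.

There are therefore countably many critical values. Points assigned the same pair can share $\varphi$, so countably many functions $\varphi_k$ serve all critical points. Put $\psi_k(u)=\varphi_k(u)+\sqrt u$.

Given $\sigma_1,\dots,\sigma_n$ and $\ell_1,\dots,\ell_{n-1}$, choose $\sigma_{n+1}\le\sigma_n/2$ so small that $\psi_k(\sigma_{n+1}^2)\le\sigma_n/n$ for $k\le n$. If $n\ge2$, also require $\ell_{n-1}\sigma_{n+1}^2\le\sigma_{n-1}^2$. Then choose $\ell_n\ge n\max_{k\le n}\int_{\sigma_{n+1}^2}^1(\psi_k')^2$. This plan matches every $\varphi_k$.

**Item 2.** Let $\varphi(u)=Cu^\gamma$ with $0<\gamma\le\frac12$. As $a\downarrow0$ we have $\psi(a)=O(a^\gamma)$ and $\int_a^1(\psi')^2=o(1/a)$. Substituting the plan gives (5).

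**Item 3.** Write $F=\min_kF_k$ as in Definition 3. A quadratic plus a polyhedral indicator satisfies (1) with $\varphi(u)=C\sqrt u$ at every point of its domain [13, §5].

Call $k$ active at $x$ if $F_k(x)=F(x)$. A Fréchet subgradient of $F$ is one of every active $F_k$. Passing to subsequences shows that $\partial F(x)$ lies in the union of the active $\partial F_k(x)$. If $x$ is near $\bar x$ and $F(x)<F(\bar x)+\lambda$ with $\lambda$ small, closedness forces every index active at $x$ to be active at $\bar x$.

Thus $F$ also satisfies (1) with $\varphi(u)=C\sqrt u$. For the stated plan the integral in (5) is $O(n\log n)$, and the other two conditions are immediate. ∎

## C Proof of Lemma 3

Put $T=t_n$ and define a virtual run $\tilde x$. For $k\le T$ let $\tilde x(k)=y$. For $k>T$ let $\tilde x_i(k)=x_i(k)$ if machine $i$ was active in $[T,k-1]$, and $\tilde x_i(k)=y_i$ otherwise. Form the local models $\tilde x^i(t)$ with the actual delays.

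For $t\ge T$, block $j$ of $\tilde x^i(t)-x^i(t)$ is either zero or $y_j-x_j(k)$ for some $k\in[T-s,T]$. Thus
$$\|\tilde x^i(t)-x^i(t)\|\le\sqrt{s+1}\,\delta\sigma_n=\sigma_n/4 .$$
Define the $\mathcal F_t$-measurable vector
$$b_i(t)=\big[\tilde x_i(t)-\eta\nabla_if(\tilde x^i(t))\big]-\big[x_i(t)-\eta\nabla_if(x^i(t))\big].$$
Since $\tau^i_i(t)=t$ and $\eta L_f<1$, we have $\|b_i(t)\|\le\sigma_n/2$. From clock $T$ on, $\tilde x$ satisfies (2) with the actual schedule and with errors $\xi_i(t)-b_i(t)$.

The ball of radius $\varepsilon\sigma_n$ about $b_i(t)$ lies inside the sampling ball. So, given $\mathcal F_t$, the probability that $\|\xi_i(t)-b_i(t)\|\le\varepsilon\sigma_n$ for all $i$ is at least $2^{-p}\varepsilon^d$. By successive conditioning, this happens at all $w$ clocks of the burst with probability at least $(2^{-p}\varepsilon^d)^w$.

The virtual energy at $T$ is $F(y)$. On the event above, (4) bounds the virtual energy at $T+w$ by $F(y)+\beta pw\varepsilon^2\sigma_n^2$. Every machine is active in $[T,T+s]$, so $\tilde x(k)=x(k)$ for $k\ge T+s+1$. The energy at $T+w=T+2s+1$ involves only such clocks, so the virtual and actual energies agree there. ∎

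## D Proof of Theorem 1

We use Lévy's zero–one law: for $A\in\sigma(\bigcup_t\mathcal F_t)$, almost surely $\mathbb P(A\mid\mathcal F_{t_n})\to\mathbf 1_A$.

Call a burst *silent* if all its perturbations vanish. Given the past, this has probability $\pi=2^{-pw}$. Put $C_0=2\beta pw$. On bounded runs, (4) gives, for $t>s$,
$$F^*\le E(t)+\beta\sum_{k\ge t}\|\xi(k)\|^2,\qquad\text{and}\qquad\beta\sum_{k\ge t_n}\|\xi(k)\|^2\le C_0\sigma_n^2.\tag{7}$$

**Step 1: The energy barely undershoots its limit.** This step is needed because (1) gives no information below the level $F^*$. We claim that almost surely on bounded runs,
$$E(t_n)\ge F^*-C_0\sigma_{n+2}^2\quad\text{for all large }n.\tag{8}$$

Fix a critical value $\mu$, and let $A_\mu$ be the event that the run is bounded with $F^*=\mu$. If $E(t_n)<\mu-C_0\sigma_{n+2}^2$ and bursts $n$ and $n+1$ are silent, then (7) rules out $A_\mu$. So $\mathbb P(A_\mu\mid\mathcal F_{t_n})\le1-\pi^2$ whenever that strict inequality holds. By Lévy's law it holds only finitely often, almost surely on $A_\mu$. Lemmas 1.3 and 2.1 show that countably many $A_\mu$ cover the bounded runs, which proves (8).

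In Steps 2–4, fix a bounded run satisfying (8) and put $e(t)=(E(t)-F^*)/2$.

**Step 2: Two inequalities within a pause.** The limit set is compact and consists of critical points of value $F^*$. Cover it by finitely many KŁ neighborhoods from Assumption 3, and let $\varphi$ be the sum of their functions. The plan matches $\varphi$. Moreover, (1) holds at level $F^*$ at every late iterate with $F(x(t))>F^*$.

Take $n$ large, let $b$ be the first clock of pause $n$, and write $\ell=\ell_n$, $u_j=e(b+jw)$ and $D_j=D(b+jw)$. For $1\le j\le\ell$,
$$u_{j-1}-u_j\ge cD_j^2,\qquad\text{and}\qquad\psi'(u_j)D_j\ge c\ \text{ if }u_j>0.\tag{9}$$

The first inequality follows from (4) and Cauchy–Schwarz. For the second, let $t=b+jw$.

- If $F(x(t))-F^*\ge u_j$, then (1), concavity and Lemma 1.2 give $\varphi'(u_j)D_j\ge c$.
- Otherwise the memory term of $E(t)$ exceeds $u_j$. Then $D_j\ge c\sqrt{u_j}$, while $\psi'(u_j)\ge1/(2\sqrt{u_j})$.

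**Step 3: Each pause brings the system nearly to rest.** If $j\ge1$ and $u_j>0$, then
$$\int_{u_j/2}^{u_{j-1}/2}\psi'(u)^2\,du\ge c.$$
When $u_{j-1}\le2u_j$, the integrand is at least $\psi'(u_j)^2$ and (9) applies. Otherwise use $\psi'(u)^2\ge1/(4u)$.

For large $n$ we have $u_0\le2$. If $u_{\ell-1}>2\sigma_{n+1}^2$, summing gives $c(\ell_n-1)\le\int_{\sigma_{n+1}^2}^1(\psi')^2$. This contradicts (5) for large $n$, since (5) also forces $\ell_n\to\infty$. With (8) and (9) we obtain, for large $n$,
$$-C\sigma_{n+2}^2\le e(t_n)\le e(t_n-w)\le2\sigma_{n+1}^2,\qquad D(t_n)\le C\sigma_{n+1}.\tag{10}$$

**Step 4: Length.** Let $J$ be the last index with $u_J>0$, or $J=-1$ if there is none. Put $\nu=\max(-u_\ell,0)$ and $u_0^+=\max(u_0,0)$. For $1\le j<J$, concavity and (9) give $D_{j+1}^2\le CD_j(\psi(u_j)-\psi(u_{j+1}))$. Hence
$$D_{j+1}\le\tfrac12D_j+C\big(\psi(u_j)-\psi(u_{j+1})\big),$$
and so $\sum_{j\le J}D_j\le2D_1+C\psi(u_0^+)$.

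Every single $D_j$ is at most $C\sqrt{u_0^++\nu}$, and $\sum_{j\ge J+2}D_j^2\le C\nu$. By Cauchy–Schwarz,
$$\sum_{j=1}^{\ell}D_j\le C\psi(u_0^+)+C\sqrt{\ell\nu}.\tag{11}$$

Let $\zeta_n^2\le pw\sigma_n^2$ be the sum of $\|\xi(t)\|^2$ over burst $n$. By (4) and (10),
$$-C\sigma_{n+3}^2\le e(t_{n+1})\le e(t_n+w)\le C(\sigma_{n+1}^2+\zeta_n^2).$$
Summing (4) over the burst shows that its length is at most $C(\sigma_{n+1}^2+\zeta_n^2)^{1/2}$.

Now apply (11) to pause $n+1$. There $\ell\nu\le C\ell_{n+1}\sigma_{n+3}^2=O(\sigma_{n+1}^2)$ by (5). Since $\psi(u)\ge\sqrt u$ and $\psi(Cu)\le C\psi(u)$ for $C\ge1$,
$$\sum_{t=t_n}^{t_{n+1}-1}\Delta(t)\le C\psi(\sigma_{n+1}^2+\zeta_n^2).\tag{12}$$

The right side is at most $C\psi(\sigma_n^2)=o(\sigma_{n-1})$, which is summable. So the run has finite length and converges to a critical point $x^*$ with $F(x^*)=F^*$. By (6), $\sum_t\|x^i(t)-x(t)\|\le s\sum_t\Delta(t)<\infty$. This proves items 1 and 2.

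If burst $n$ is silent, (12) bounds the entire length after $t_n$ by $C\sum_{k\ge n+1}\psi(\sigma_k^2)=o(\sigma_n)$. Together with (10), this gives
$$\max_{t_n-s\le k\le t_n}\|x(k)-x^*\|=o(\sigma_n)\quad\text{along the silent bursts.}\tag{13}$$

**Step 5: No quadratic descent.** Fix a critical value $\mu$, a rational $\theta>0$ and an integer $N$. Let $A$ be the event that the run converges to a point $x^*$ with $F(x^*)=F^*=\mu$ and that, for all $n\ge N$:

- $m_{x^*}(\delta\sigma_n/2)>\theta\sigma_n^2$;
- if burst $n$ is silent, then $\|x(k)-x^*\|<\delta\sigma_n/2$ for $t_n-s\le k\le t_n$.

This event is measurable because $x\mapsto\min_{\|y-x\|\le r}F(y)$ is lower semicontinuous. By (13), countably many such events cover the bounded runs violating item 3, up to a null set. It suffices to prove $\mathbb P(A)=0$.

Fix an enumerated countable set $Y\subset\operatorname{dom}F$ such that $\{(y,F(y)):y\in Y\}$ is dense in the graph of $F$. Let $G_n\in\mathcal F_{t_n}$ be the event that some $y\in Y$ satisfies
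$$F(y)<\mu-\theta\sigma_n^2,\qquad\|y-x(k)\|<\delta\sigma_n\quad(t_n-s\le k\le t_n).$$

Let $n\ge N$. If $A$ occurs and burst $n$ is silent, then $G_n$ occurs. Hence $\mathbb P(A\mid\mathcal F_{t_n})\le1-\pi$ outside $G_n$.

On $G_n$, apply Lemma 3 to the first such $y$, with a fixed $\varepsilon\le\frac12$ satisfying $\beta pw\varepsilon^2\le\theta/2$. With conditional probability at least $\pi'=(2^{-p}\varepsilon^d)^w$ we get $E(t_n+w)\le\mu-\theta\sigma_n^2/2$. On a bounded run, (7) then gives
$$F^*\le\mu-\theta\sigma_n^2/2+C_0\sigma_{n+1}^2.$$
Since $\sigma_{n+1}=o(\sigma_n)$, the right side is below $\mu$ for large $n$, which excludes $A$.

Thus $\mathbb P(A\mid\mathcal F_{t_n})\le1-\min(\pi,\pi')$ almost surely for all large $n$. Lévy's law gives $\mathbb P(A)=0$. ∎

## E Proof of Corollary 1

**Item 1.** The function $r\mapsto m_{x^*}(r)/r^2$ is semialgebraic, so it has a limit in $[0,\infty]$ as $r\downarrow0$. By Theorem 1 this limit is zero.

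**Item 2.** Write $F=\min_kF_k$. By closedness, pieces with $F_k(x^*)>F(x^*)$ stay above $F(x^*)$ near $x^*$. For any other piece, let $b$ and $H$ be the gradient and Hessian of its quadratic at $x^*$, and let $K$ be the tangent cone of its polyhedron.

Item 1, applied along rays, shows that $\langle b,h\rangle\ge0$ on $K$. It also shows that $\langle Hh,h\rangle\ge0$ when $h\in K$ and $\langle b,h\rangle=0$.

The cone $K$ has finitely many generators. Split $h\in K$ as $h_0+h_1$, where $h_0$ uses the generators orthogonal to $b$ and $h_1$ uses the others. Then $\langle b,h\rangle\ge c\|h_1\|$, and so $\|h_0\|+\|h_1\|\le C\|h\|$. For small $h$,
$$\langle b,h\rangle+\tfrac12\langle Hh,h\rangle\ge c\|h_1\|-C\|h_1\|\|h\|\ge0.$$
Every piece is therefore at least $F(x^*)$ near $x^*$.

**Item 3.** Put $F_v=F_0-\langle v,\cdot\rangle$. We show that for almost every $v$, each second-order optimal point $x$ of $F_v$ is a strict local minimizer.

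Such a point is interior to a closed rational ball $B$ on which $F_v(y)\ge F_v(x)-\frac14\|y-x\|^2$. There are countably many balls, so fix $B$. Let $Z$ be the set of sums $z=x+v$ over all such pairs $(x,v)$, and define the finite convex function
$$\Phi(z)=\max_{y\in B}\{\langle z,y\rangle-F_0(y)-\tfrac12\|y\|^2\}.$$
For $z=x+v\in Z$,
$$\Phi(z+k)-\Phi(z)-\langle k,x\rangle=\max_{y\in B}\big\{\langle k,y-x\rangle-F_v(y)+F_v(x)-\tfrac12\|y-x\|^2\big\}.\tag{14}$$
The maximum is nonnegative, so every maximizer has $\|y-x\|\le4\|k\|$. It follows that $x=\nabla\Phi(z)$ and that $v=z-\nabla\Phi(z)$ is Lipschitz on $Z$. Extend this map to a Lipschitz map $V$ on $\mathbb R^d$.

By Alexandrov's theorem [18, Ch. 13], at almost every $z$ the gradient of $\Phi$ is differentiable relative to its domain, and its derivative $A\succeq0$ gives a second-order expansion of $\Phi$. By Rademacher's theorem and Lebesgue density, $DV=I-A$ at almost every point of $Z$. A Lipschitz map sends null sets to null sets, and by the area formula it sends $\{\det DV=0\}$ to a null set. After discarding a null set of $v$, we may assume that $A$ exists and has no eigenvalue $1$.

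Second-order optimality bounds (14) by $\frac12\|k\|^2+o(\|k\|^2)$, so $A\preceq I$. Hence $\|A\|<a$ for some $a<1$, and (14) is at most $\frac a2\|k\|^2$ for small $k$. Taking $k=(y-x)/a$ gives, for $y$ near $x$,
$$F_v(y)-F_v(x)\ge\tfrac12(1/a-1)\|y-x\|^2.\qquad∎$$

## F Proof of Proposition 1

Let $b_t=\frac1{t+1}+\sum_{k\ge t}\epsilon_k$ and $c_t=\frac1{(t+1)(t+2)}$. For $x\ge0$ put
$$h(x)=\inf_t\{c_t+\max(x-b_t,0)\}.$$
This function is nondecreasing and 1-Lipschitz, vanishes only at $0$, and satisfies $h(b_t)\le c_t$.

Define $f(x)=\int_0^xh$ for $x\ge0$ and $f(x)=\cos x-1$ for $x<0$. The origin has quadratic descent. There (1) holds with $\varphi$ the inverse of $f|_{[0,\infty)}$. At all other critical points $f$ is analytic, so $f$ is KŁ.

The map $x\mapsto x-\eta h(x)$ is increasing. Hence $x(t)\ge b_t$ implies $x(t+1)\ge b_t-c_t-\epsilon_t=b_{t+1}$, and a run with $x(0)\ge b_0$ stays positive. The quantity $x(t)+\sum_{k\ge t}\epsilon_k$ drops by at least $\eta h(x(t))$ at each step. So $x(t)$ converges and $h(x(t))\to0$, which forces $x(t)\to0$. ∎

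## G Proof of Theorem 2

Choose a rational $\gamma$ with $\frac1{d-2}<\gamma\le\frac{q-2}2$, and put $\kappa=2+2\gamma\le q$. Let $f_0(x)=\|x\|^\kappa$ on the unit ball and $f_0(x)=1+\kappa(\|x\|-1)$ outside it.

Let $\chi$ be a semialgebraic $C^2$ function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a unit vector $u$ and $0<\rho<1$, set $f_{u,\rho}(0)=0$ and
$$f_{u,\rho}(x)=f_0(x)-2\|x\|^\kappa\,\chi(\|x\|/\rho)\,\chi(\|v(x)\|),\qquad v(x)=\frac{x/\|x\|-u}{\|x\|^\gamma}.$$

Write $r=\|x\|$. The map $v$ is homogeneous of degree $-\gamma$, so $\|Dv\|\le Cr^{-1-\gamma}$ and $\|D^2v\|\le Cr^{-2-\gamma}$. The $k$-th derivative of $\chi(\|x\|/\rho)$ is $O(r^{-k})$ for $k\le2$. Thus the subtracted term has gradient $O(r^{1+\gamma})$ and Hessian $O(r^{\kappa-2-2\gamma})=O(1)$, uniformly in $u$ and $\rho$.

All these functions are coercive and semialgebraic. After multiplication by one common constant, which we suppress, their gradients are 1-Lipschitz. Since $f_{u,\rho}(ru)=-r^\kappa$ for $r\le\rho/2$, the function $f_{u,\rho}$ satisfies $\liminf_{r\downarrow0}m_0(r)/r^q>0$.

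Run the method on $f_0$, whose only critical point is $0$. If $f_0$ does not already prove the theorem, the queries almost surely have finite length $\mathcal L$ and converge to $0$. Say that the run *detects* $u$ if some query satisfies
$$0<\|z_t\|\le\rho,\qquad\big\|z_t/\|z_t\|-u\big\|\le\|z_t\|^\gamma .$$
If $u$ is not detected, then $f_0$ and $f_{u,\rho}$ have the same value and gradient at every query. The same seed then produces the same run on $f_{u,\rho}$.

Put $r_j=2^{-j}$. The polygon through the queries is covered by at most $1+\mathcal L r_j^{-1-\gamma}$ balls of radius $r_j^{1+\gamma}$. The queries in one such ball with $r_j/2<\|z_t\|\le r_j$ detect only directions in one cap of radius $9r_j^\gamma$. The detected directions therefore have normalized measure at most
$$C(1+\mathcal L)\sum_{j:\ r_j<2\rho}r_j^{\gamma(d-1)-1-\gamma}.$$
The exponent equals $\gamma(d-2)-1>0$, so this tends to zero almost surely as $\rho\downarrow0$.

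By bounded convergence and Fubini's theorem, there are $\rho$ and $u$ such that $u$ is detected with probability less than $\frac12$. On $f_{u,\rho}$ the method then converges to $0$ with probability at least $\frac12$. ∎
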